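# Towards the Limits of Feature Selection in Locally Private Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Wang, Sun and Shen studied Gaussian classification from individually perturbed records. They proposed to counter the effect of model size by selecting features according to the distance between class means instead of the t-statistic. We determine how far any locally private method can go in their model. Suppose that $s$ of the $p$ features have mean distance at least $d$ and standard deviation at most $d/t$, and that feature $j$ has an unknown standard deviation of at most $v_j$, where $v_j\ge d/t$. For $\varepsilon\le1$ and $st^2$ above a constant, the number of users needed for a fixed classification error is, up to constant factors,

$$\frac{1}{\varepsilon^2\min(t,1)^4}\Big(1+\frac1s\sum_{j=1}^p\min\Big(1,\frac{v_j^2}{d^2}\Big)\Big).$$

The lower bound covers all fully interactive protocols and all classifiers. Without interaction, exactly one further logarithmic factor is needed. Thus the t-statistic stops helping once it reaches a constant, and from then on only the distance matters. In particular, a model with an arbitrarily good single feature can still require a number of users linear in $p$.

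## 1 Introduction

Differential privacy (DP) protects the people whose records are used to train a classifier. One way to obtain it is to randomize every record before it is collected, which is called local DP (LDP). The resulting loss of accuracy grows with the number of features.

Shen et al. [1] examined this loss for two Gaussian classes with unknown means and an unknown diagonal covariance. They add noise to each record and apply linear discriminant analysis. Their upper bound on its error tends to $1/2$ as the dimension grows. As a remedy for sparse mean differences, they keep the features whose class means are farthest apart, and they argue that this criterion withstands noise better than the t-statistic.

This leaves two gaps. An upper bound for one mechanism and one classifier does not show that large models are hard. Moreover, their selection step reads the unperturbed records, so its privacy cost is not counted. We therefore ask:

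> *When selection is also locally private, how much of the cost of a large model can be removed, and is this decided by the distance or by the t-statistic?*

### 1.1 Our Contributions

- **Lower bound.** We show that every locally private method is close to random guessing below an explicit sample size (Theorem 4). The bound holds for every sparsity, signal strength and profile of variance bounds.
- **Distance versus t-statistic.** The standardized signal $t$ enters only through $\min(t,1)$. The distance $d$ enters through an effective model size $\sum_j\min(1,v_j^2/d^2)$. A feature with a smaller t-statistic can be cheaper to use by a factor of order $p$ (Example 1).
- **Optimal algorithm.** A protocol with one bit per user matches the lower bound up to constants, both with and without interaction (Theorem 6).

### 1.2 Related Works

**Local Differential Privacy:** A cost linear in the dimension is known for estimating a sparse mean [2, 3] and for selecting a coordinate [5]. Acharya et al. [4] proved that interaction saves a factor $\log(ep/s)$ in sparse estimation. Our regime $t<1$ is the classification analogue of their result. It needs its own proof, since a classifier may use only a small part of the support and need not be linear. Berrett and Butucea [9] treat nonparametric classification under LDP.

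**Feature Selection:** Without privacy, screening by t-statistics tolerates a dimension far above the sample size [10]. The closest private result is due to Butucea, Dubois and Saumard [6]. They study non-interactive support recovery for a sparse mean with a common known noise level. For general mechanisms, their impossibility result reaches standardized signals of order $\sqrt{\log p}$. When users hold enough samples to make their signals strong, the linear cost of sparse estimation disappears [7, 8]. Our lower bound shows that it persists at every standardized signal strength when, as in [1], the variances are unknown and only the *difference* of the means is sparse. For support recovery with a trusted curator, see [11].

**Unequal Variances:** With a trusted curator, mean estimation can be dimension-free if the covariance is known [12], but not in general if it is unknown [13]. Our upper bound depends only on the effective model size, and the protocol does not know the individual variances.

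**Proof Techniques:** We use the cut-and-paste identity of [14], which was combined with Poincaré-type inequalities in [15]. We also use versions of the information bounds in [3, 16, 17], the Maurey–Pisier Gaussian rotation [18], and standard orthogonal decompositions [19]. The algorithm combines random Fourier features [20], coordinate subsampling as in [21], and median elimination [22].

### 1.3 Outline of The Paper

Section 2 fixes the model. Section 3 states the lower bound, its consequences for feature selection, and the algorithm. Section 4 concludes, and the appendix contains the proofs.

## 2 Basic Definitions

Throughout, $0<\varepsilon\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter.

**Definition 1 (Local Differential Privacy [17]).** Each of $n$ users holds one record. In each of finitely many rounds, a user is chosen on the basis of public randomness and earlier messages. She publishes a randomized function of this information and her record. The transcript $Z$ consists of the public randomness and all messages. The protocol is $\varepsilon$-LDP if changing one record changes the probability of any event for $Z$ by a factor of at most $e^\varepsilon$. It is *non-interactive* if every user sends one message without seeing the others.

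As in [1], our lower bounds allow the labels to be public. Our algorithm protects them too.

**Definition 2 (Gaussian Model).** Records $(x,y)$ are i.i.d., with $y$ uniform on $\{\pm1\}$. The law of $x$ is $Q_1=\mathcal N(\mu_1,\Sigma)$ if $y=1$ and $Q_2=\mathcal N(\mu_2,\Sigma)$ if $y=-1$, where $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Put $\alpha=\mu_1-\mu_2$.

Fix $1\le s\le p$, $d>0$, and numbers $v_1,\dots,v_p\ge\tau>0$. Feature $j$ is *useful* if $|\alpha_j|\ge d$ and $\sigma_j\le\tau$. The class $\Theta$ consists of all $\theta=(\mu_1,\mu_2,\Sigma)$ that have at least $s$ useful features and satisfy $0<\sigma_j\le v_j$ for all $j$.

The population t-statistic $|\alpha_j|/\sigma_j$ of a useful feature is at least $t=d/\tau$. We write

$$\rho=\min(t,1),\qquad p_{\rm eff}=\sum_{j=1}^p\min\Big(1,\frac{v_j^2}{d^2}\Big),\qquad K=1+\frac{p_{\rm eff}}s,\qquad n_*=\frac{K}{\varepsilon^2\rho^4}.$$

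**Definition 3 (Classification Error).** A *method* is a protocol together with an arbitrary classifier computed from $Z$. Its error $\mathbf W(\theta)$ is the probability of misclassifying a fresh, unperturbed record. The probability is also over the training data and the method's randomness.

## 3 Theoretical Results

### 3.1 Impact of High Dimension Under LDP

**Theorem 4.** *Every $\varepsilon$-LDP method with $n$ users satisfies*

$$\sup_{\theta\in\Theta}\mathbf W(\theta)\ge\frac12-C\Big(\frac n{n_*}\Big)^{1/2}.\tag{1}$$

*If it is non-interactive, then also*

$$\sup_{\theta\in\Theta}\mathbf W(\theta)\ge\frac12-C\Big(\frac n{n_*\log 2K}\Big)^{1/3}.\tag{2}$$

*Both bounds hold even if the labels are public and $\alpha$ has exactly $s$ nonzero entries, each equal to $\pm d$.*

**Remark 1.** Suppose that each user speaks once, through an $(\varepsilon,\delta)$-DP randomizer with $\delta\le\varepsilon/2$. Then (1) and (2) hold after subtracting $2n\delta$ from the right sides (Appendix A.1). This covers the Gaussian perturbation of [1] when it is calibrated to a public clipping radius, and any replacement for it.

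The construction for $t\ge1$ hides the useful features in two ways. First, part of the noise of a useful feature is drawn once and absorbed into both class means. The feature then has a small variance, but no single user can notice this. Second, the class means are random and are joined by a path whose direction is hard to predict from its current position. The transcript changes little along this path.

### 3.2 Feature Selection

Theorem 4 and Theorem 6 below determine the sample complexity.

**Corollary 5.** *Fix $\eta\in(0,1/2)$ and assume $st^2\ge C_\eta$. Up to factors depending only on $\eta$, the least number of users for which an $\varepsilon$-LDP method achieves $\sup_\Theta\mathbf W\le\eta$ is $n_*$. For non-interactive methods it is $n_*\log2K$.*

A condition on $st^2$ is necessary, because $\Theta$ contains instances with Bayes error $\Phi(-t\sqrt s/2)$. When all $v_j=1$, there are three regimes.

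| Regime | Order of $\varepsilon^2n_*$ | What reduces the cost |
|---|---|---|
| $t\le1$ | $p/(st^4)$ | the t-statistic |
| $d\le1\le t$ | $p/s$ | neither |
| $d\ge1$ | $1+p/(sd^2)$ | the distance |

Thus the preference for distance in [1] has an information-theoretic basis for strong features. For weak features the t-statistic is the right measure.

**Example 1.** Let $s=1$, let all $v_j=1$, and let $p$ be large. Compare two kinds of useful feature.

| | A | B |
|---|---|---|
| distance $d$ | $1$ | $\sqrt p$ |
| standard deviation $\tau$ | $1/p$ | $1$ |
| t-statistic $t$ | $p$ | $\sqrt p$ |
| users, interactive | $\asymp p/\varepsilon^2$ | $\asymp1/\varepsilon^2$ |
| users, non-interactive | $\asymp p\log p/\varepsilon^2$ | $\asymp1/\varepsilon^2$ |

Feature A separates the classes far better, yet it needs about $p$ times as many users. Its cost keeps the same order as $\tau\to0$, when it becomes a perfect classifier.

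**Remark 2.** If the variances are known, rescaling reduces the problem to $v_j=\tau$ for all $j$. In that case all our hard instances have $\Sigma=\tau^2I$. Hence Corollary 5 holds for known variances with $p_{\rm eff}=p\min(1,t^{-2})$. Feature A then needs only $O(1/\varepsilon^2)$ users, so not knowing the variances can cost a factor of order $p$.

### 3.3 LDP Probe Selection Algorithm

The algorithm selects among *probes*

$$h(x)=\cos\Big(\varphi+\sum_{j\in A}w_jx_j\Big),$$

and scores a probe by its *edge* $\gamma(h)=\mathbb E[y\,h(x)]$. Periodicity removes the need to locate the class means. One probe can also examine many features of small variance at once.

Each user is asked for one value $g\in[-1,1]$, either $yh(x)$ or $h(x)$. She returns a random sign with mean $g\tanh(\varepsilon/2)$, which is $\varepsilon$-LDP.

**Algorithm 1.** *Input:* $s,d,\tau,K,\varepsilon$ and the target error $\eta$.

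1. Set $\zeta=\eta/20$, $a=\zeta/(4\pi^2)$ and $\gamma_0=e^{-3\pi^2}\rho/20$. If $t^2\ge1/a$, set $k=1$ and $\Delta=\zeta$. Otherwise set $k=\lceil256/(\zeta\gamma_0^2)\rceil$ and $\Delta=\gamma_0/2$.
2. Assign the features independently and uniformly to $k$ groups.
3. In each group draw $M=\lceil C'_\eta K\rceil$ independent probes. Each feature of the group joins $A$ independently with probability $q=ak/(16Ks)$. The $w_j$ are uniform on $[0,2\pi\rho/d]$ and $\varphi$ is uniform on $[0,2\pi]$, all independent.
4. In each group $b$, query users to select a probe $h_b$ whose edge is within $\Delta$ of the best, with failure probability at most $\zeta$.
5. If $k=1$, output $\operatorname{sign}h_1$. Otherwise use fresh users to estimate $\gamma_b=\gamma(h_b)$ and $c_b=\mathbb Eh_b(x)$ with root mean square error at most $\zeta\gamma_0/48$. Output the sign of
$$G(x)=\sum_{b=1}^k\operatorname{sign}(\hat\gamma_b)\,\big(h_b(x)-\hat c_b\big).$$

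**Theorem 6.** *For every $\eta\in(0,1/2)$ there is $C_\eta$ such that, if $st^2\ge C_\eta$, Algorithm 1 achieves $\sup_\Theta\mathbf W\le\eta$. It can be run sequentially with at most $C_\eta n_*$ users, or non-interactively with at most $C_\eta n_*\log2K$ users. Each user sends one bit.*

**Remark 3.** The algorithm needs no bound on the means and no exact sparsity. It uses the $v_j$ only through $p_{\rm eff}$, while the lower bound allows all of them to be known. We have not optimized the constants.

## 4 Conclusions

We have determined, up to constants, the sample complexity of locally private sparse Gaussian classification with unknown means and variances. The size of a model is measured by $p_{\rm eff}$, and no selection rule or classifier avoids a linear dependence on it. Increasing the t-statistic beyond a constant does not lower this cost, while increasing the distance does. The results concern independent features, $\varepsilon\le1$ and known $(s,d,\tau,p_{\rm eff})$. They do not restrict a trusted curator.

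## References

[1] Y. Shen, Z. Wang, R. Sun, X. Shen. Towards understanding the impact of model size on differential private classification. arXiv:2111.13895.

[2] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[3] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

[4] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. arXiv:2203.06870.

[5] J. Ullman. Tight lower bounds for locally differentially private selection. arXiv:1802.02638.

[6] C. Butucea, A. Dubois, A. Saumard. Phase transitions for support recovery under local differential privacy. arXiv:2011.14881.

[7] A. Kent, T. Berrett, Y. Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923.

[8] Y. Ma, K. Jia, H. Yang. Better locally private sparse estimation given multiple samples per user. arXiv:2408.04313.

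[9] T. Berrett, C. Butucea. Classification under local differential privacy. arXiv:1912.04629.

[10] J. Fan, Y. Fan. High-dimensional classification using features annealed independence rules. *Ann. Statist.*, 2008.

[11] J. Gu, T. T. Cai. Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867.

[12] Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. arXiv:2411.00775.

[13] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.

[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[15] A. Andoni, T. S. Jayram, M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. *SODA*, 2010.

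[16] L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783.

[17] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[21] E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 2000.

[22] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

## A Appendix

### A.1 Lemmas for Theorem 4

Write $Qg=\int g\,dQ$, and let $f_z(x)\in[-1,1]$ be the expected output of the classifier on $x$ given the transcript $z$. Under a prior on $\Theta$, the average error is $1/2-\mathrm{Adv}/4$, where

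$$\mathrm{Adv}=\mathbb E\,[Q_1f_Z-Q_2f_Z].$$

Our priors do not depend on the method. We may therefore condition on the training labels and the public randomness, and bound $\mathrm{Adv}$ uniformly.

Put $\kappa=p_{\rm eff}/s$. If $\kappa\le e^4$, then (2) follows from (1), so we prove (2) only for $\kappa>e^4$.

**Factorization.** Let $\nu$ be the law of $Z$ when all $x_i=0$. Collecting the likelihood ratios of the messages of each user shows that $Z$ has $\nu$-density

$$\prod_{i=1}^n\psi_i(z,x_i),\qquad\text{where }e^{-2\varepsilon}\le\psi_i\le e^{2\varepsilon}.\tag{3}$$

Indeed, $\psi_i(\cdot,x)$ is the density of $Z$ when only user $i$ is changed from $0$ to $x$. Privacy gives the bounds, even with $\varepsilon$ in place of $2\varepsilon$, after a change on null sets. In particular, $\psi_i(z,\cdot)$ has variance at most $C\varepsilon^2$ under any law. For non-interactive protocols, $\nu=\bigotimes_i\nu_i$, and $\psi_i$ is a $\nu_i$-density in the message $z_i$. The proofs use nothing else about the protocol.

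For Remark 1, take the law of a message on input $x$. Discard its part that is singular to the law on input $0$, and clip its density to $[e^{-\varepsilon},e^\varepsilon]$. By $(\varepsilon,\delta)$-DP, this removes mass at most $\delta$ and adds mass at most $\delta$. After normalization, the density lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$ and the law has moved by at most $2\delta$ in total variation. The modified protocol satisfies (3), and its error differs by at most $2n\delta$.

For densities $L,L'$, put $H(L,L')=\|\sqrt L-\sqrt{L'}\|_{L^2(\nu)}$. Recall that $\|L-L'\|_1\le2H$ and $H^2\le\mathrm{KL}$.

**Lemma 1.** *Let $L$ and $L'$ be the transcript densities when the $x_i$ are independent with laws $A_i$ and $B_i$, respectively. Then*

$$\mathrm{KL}(L\|L')\le C\sum_i\int(A_i\psi_i-B_i\psi_i)^2L\,d\nu.$$

*For non-interactive protocols, the factor $L$ in the integral may be dropped.*

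*Proof.* Let $r_i=B_i\psi_i/A_i\psi_i\ge e^{-4}$. Then $r_iL$ is the transcript density when only user $i$ is switched to $B_i$, so $\int r_iL\,d\nu=1$. Now use $\mathrm{KL}(L\|L')=-\sum_i\int L\log r_i\,d\nu$ and the inequality $-\log r\le1-r+C(r-1)^2$ for $r\ge e^{-4}$. Without interaction, the $i$-th squared difference depends only on $z_i$, whose marginal density is at most $e^2$. ∎

Let $\mathcal N_m=\mathcal N(m,\mathrm{diag}(v_j^2))$, and let $\xi_j\sim\mathcal N(0,v_j^2-\tau^2)$ be independent. For $S\subseteq[p]$, define $\mathcal N_m^{S,\xi}$ by replacing the $j$-th factor of $\mathcal N_m$ with $\mathcal N(m_j+\xi_j,\tau^2)$ for every $j\in S$.

**Lemma 2.** *Let $g$ be bounded, and let $\operatorname{Var}g$ be its variance under $\mathcal N_m$.*

*(a) $\sum_jv_j^2(\partial_{m_j}\mathcal N_mg)^2\le\operatorname{Var}g$.*

*(b) If $S$ is random and independent of $\xi$, then $\mathbb E(\mathcal N_m^{S,\xi}g-\mathcal N_mg)^2\le\max_j\Pr(j\in S)\cdot\operatorname{Var}g$.*

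*(c) If all $v_j=1$ and $|h_j|\le t\le1$, then $\sum_j(\mathcal N_{m+h_je_j}g-\mathcal N_mg)^2\le2t^2\operatorname{Var}g$.*

*Proof.* Part (a) is Bessel's inequality for the centered orthonormal functions $(x_j-m_j)/v_j$. Part (c) is Bessel's inequality for the centered orthogonal functions $e^{h_j(x_j-m_j)-h_j^2/2}-1$, whose squared norms are $e^{h_j^2}-1\le2t^2$.

For (b), fix $S$ and realize $X\sim\mathcal N_m$ as $m+\xi$ plus independent $\mathcal N(0,\tau^2I)$ noise. Then $\mathcal N_m^{S,\xi}g=\mathbb E\big[\mathbb E[g(X)\mid X_S]\mid\xi_S\big]$. By Jensen's inequality, its variance is at most

$$\operatorname{Var}\mathbb E[g(X)\mid X_S]=\sum_{\emptyset\ne T\subseteq S}\|g_T\|^2,$$

where $g=\sum_Tg_T$ is the Efron–Stein decomposition. Average over $S$, using $\Pr(T\subseteq S)\le\max_j\Pr(j\in S)$. ∎

### A.2 Proof of Theorem 4 for $t\ge1$

Let $L_{A,B}$ be the transcript density when the two classes have laws $A$ and $B$, and write $L_A=L_{A,A}$. By (3), $L_{A,B}L_{B,A}=L_AL_B$. This gives the cut-and-paste identity $H(L_{A,B},L_{B,A})=H(L_A,L_B)$. If $(Q_1,Q_2)$ is exchangeable under the prior, then

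$$\mathrm{Adv}=\tfrac12\,\mathbb E\int(Q_1f_z-Q_2f_z)(L_{Q_1,Q_2}-L_{Q_2,Q_1})\,d\nu\le2\,\mathbb EH(L_{Q_1},L_{Q_2}).\tag{4}$$

If $\kappa<2$, take any instance of the required form with $\Sigma=\tau^2I$, and swap its classes with probability $1/2$. Lemma 1 and (4) give $\mathrm{Adv}\le C\sqrt{n\varepsilon^2}$, which proves (1). From now on assume $\kappa\ge2$, and put $\lambda=n\varepsilon^2/\kappa\asymp n/n_*$.

**Step 1: the prior.** Give feature $j$ the weight $\min(1,v_j^2/d^2)$. Form blocks greedily, closing each when its weight reaches $\kappa/2$. A block has weight less than $\kappa/2+1\le\kappa$, and the total weight is $s\kappa$. So we can form $s$ disjoint blocks. Let $S$ contain one feature from each, chosen with probability proportional to its weight. Then

$$\Pr(j\in S)\le\frac2\kappa\min\Big(1,\frac{v_j^2}{d^2}\Big).\tag{5}$$

Draw $m$ uniformly from $[-d,d]^p$, with $m,S,\xi$ independent. Set $m'_j=m_j-d\operatorname{sign}(m_j)$ for $j\in S$, and $m'_j=m_j$ otherwise. Take

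$$Q_1=\mathcal N_m^{S,\xi},\qquad Q_2=\mathcal N_{m'}^{S,\xi}.$$

This instance lies in $\Theta$, with $|\alpha_j|=d$ on $S$ and $\alpha_j=0$ elsewhere. Given $S$, the map $m\mapsto m'$ is almost everywhere a measure-preserving involution. Hence $(Q_1,Q_2)$ is exchangeable, and $m'$ is also independent of $(S,\xi)$.

**Step 2: a path from $m$ to $m'$.** Write $m_j=d(2\Phi(U_j)-1)$ and $m'_j=d(2\Phi(U'_j)-1)$, and let $U''$ be an independent standard Gaussian vector. For $j\notin S$, put $U_j(u)=U_j$. For $j\in S$, put

$$U_j(u)=\begin{cases}U_j\cos u+U''_j\sin u,&0\le u\le\pi/2,\\-U'_j\cos u+U''_j\sin u,&\pi/2\le u\le\pi.\end{cases}$$

Then $m_j(u)=d(2\Phi(U_j(u))-1)$ defines a piecewise smooth path from $m$ to $m'$.

Fix $u\ne\pi/2$. Given $S$, the vectors $U(u)$ and $(\dot U_j(u))_{j\in S}$ are independent standard Gaussians. In particular, $m(u)$ is independent of $S$. Since $2\Phi'\le1$, (5) gives, for every vector $b$,

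$$\mathbb E\big[\langle b,\dot m(u)\rangle^2\mid m(u)\big]\le d^2\sum_j\Pr(j\in S)\,b_j^2\le\frac2\kappa\sum_jv_j^2b_j^2.$$

Apply this with $b$ equal to the gradient in Lemma 2(a), and combine Lemma 2(b) with (5). For every bounded $g$, each of the three quantities

$$\mathbb E\big[(Q_1g-\mathcal N_mg)^2\mid m\big],\quad\mathbb E\big[(\partial_u\mathcal N_{m(u)}g)^2\mid m(u)\big],\quad\mathbb E\big[(Q_2g-\mathcal N_{m'}g)^2\mid m'\big]\tag{6}$$

is then at most $(2/\kappa)\inf_{c\in\mathbb R}\|g-c\|_\infty^2$.

**Step 3: interactive protocols.** Put $l_i(u)=\mathcal N_{m(u)}\psi_i$ and $L_u=\prod_il_i(u)$. Note that $L_u$ depends on the prior variables only through $m(u)$. Apply Lemma 1 with $L_0$ or $L_\pi$ as its first argument, and then (6) with $g=\psi_i(z,\cdot)$. This gives

$$\mathbb EH^2(L_0,L_{Q_1})\le C\lambda,\qquad\mathbb EH^2(L_\pi,L_{Q_2})\le C\lambda.$$

Next, we claim that

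$$4\|\partial_u\sqrt{L_u}\|^2_{L^2(\nu)}=\int\Big(\sum_i\frac{\dot l_i}{l_i}\Big)^2L_u\,d\nu=\sum_i\int\Big(\frac{\dot l_i}{l_i}\Big)^2L_u\,d\nu.$$

To see that the cross terms vanish, note that $\int\prod_il_i(u_i)\,d\nu=1$ for all $u_1,\dots,u_n$, and differentiate in two different variables. Differentiation under the integral is valid because Gaussian averages of bounded functions have bounded derivatives.

By (6), the last sum has expectation at most $C\lambda$. Therefore

$$\mathbb EH(L_0,L_\pi)\le\int_0^\pi\mathbb E\|\partial_u\sqrt{L_u}\|_{L^2(\nu)}\,du\le C\sqrt\lambda.$$

The triangle inequality and (4) give $\mathrm{Adv}\le C\sqrt\lambda$, which is (1).

**Step 4: non-interactive protocols.** Write the true density as $L^*=L_{Q_1,Q_2}=\prod_il_i^*$, and put $R_u=\log(L^*/L_u)(Z)$, where $Z$ has density $L^*$. Norms in this step are in $L^2(\nu_i)$. By (6) and integration along the path,

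$$\mathbb E\|\dot l_i(u)\|^2\le C\varepsilon^2/\kappa,\qquad\mathbb E\|l_i^*-l_i(u)\|^2\le C\varepsilon^2/\kappa.\tag{7}$$

Given the prior variables, $R_0$ and $\dot R_u$ are sums of independent terms. The $i$-th term of $R_0$ has nonnegative mean, and its mean and variance are at most $C\|l_i^*-l_i(0)\|^2$. The $i$-th term of $\dot R_u$ is $-\dot l_i/l_i$ and has variance at most $C\|\dot l_i\|^2$. Since $\int\dot l_i\,d\nu_i=0$, the absolute value of its mean is

$$\Big|\int(l_i^*-l_i)\frac{\dot l_i}{l_i}\,d\nu_i\Big|\le C\|l_i^*-l_i\|\,\|\dot l_i\|.$$

By (7), both $\mathbb E|R_0|$ and $\mathbb E|\dot R_u|$ are at most $C(\lambda+\sqrt\lambda)$. Hence $\mathbb E\sup_u|R_u|\le C(1+\lambda)$. By Markov's inequality, the event

$$\mathcal E=\{L^*(Z)\le\kappa^{1/4}L_u(Z)\text{ for all }u\}$$

fails with probability at most $C(1+\lambda)/\log\kappa$. On $\mathcal E$ we use

$$|Q_1f_z-Q_2f_z|\le|Q_1f_z-\mathcal N_mf_z|+\int_0^\pi|\partial_u\mathcal N_{m(u)}f_z|\,du+|\mathcal N_{m'}f_z-Q_2f_z|.$$

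When integrating these three terms, bound $L^*$ by $\kappa^{1/4}L_0$, $\kappa^{1/4}L_u$ and $\kappa^{1/4}L_\pi$, respectively. By (6) with $g=f_z$, each contributes at most $C\kappa^{1/4}\kappa^{-1/2}$. Together with Step 3, this yields

$$\mathrm{Adv}\le C\min\Big(1,\sqrt\lambda,\frac{1+\lambda}{\log\kappa}\Big)\le C\Big(\frac\lambda{\log\kappa}\Big)^{1/3}.$$

For $\lambda\le1$, the last step uses $\min(x,y)\le x^{2/3}y^{1/3}$. For $\lambda\ge1$, it uses $\min(1,x)\le x^{1/3}$. This proves (2). ∎

### A.3 Proof of Theorem 4 for $t<1$

Here $v_j\ge\tau>d$, so $\kappa=p/s$ and $K\le2\kappa$. Rescale so that $\tau=1$ and $d=t$. In this subsection $\mathcal N_\beta=\mathcal N(\beta,I)$.

Let $S$ be a uniform $s$-subset of $[p]$, let $\omega\in\{\pm1\}^S$ be uniform, and put $\beta=\frac t2\sum_{j\in S}\omega_je_j$. Take $Q_1=\mathcal N_\beta$ and $Q_2=\mathcal N_{-\beta}$, with transcript density $L_\beta$. Define

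$$F_z(\beta)=Q_1f_z-Q_2f_z=\mathcal N_\beta g_z,\qquad g_z(x)=f_z(x)-f_z(-x).$$

The function $F_z$ is odd, so it has mean zero over $\omega$.

**Step 1: a covariance identity.** Fix $S$ and $z$. For a function of $\omega$, let $D_j$ be half the difference between its values at $\omega_j=1$ and $\omega_j=-1$. Let $T_r$ average over flipping each sign independently with probability $(1-r)/2$. Expansion in the Walsh basis gives

$$\mathbb E_\omega[F_zL_\beta]=\sum_{j\in S}\mathbb E_\omega[b_j\,D_jL_\beta],\qquad b_j=\int_0^1T_rD_jF_z\,dr.$$

Indeed, a character of degree $\ell\ge1$ appears $\ell$ times on the right, each time with weight $\int_0^1r^{\ell-1}dr=1/\ell$.

Choose $J$ uniformly from $S$, and let $\beta^\circ$ be $\beta$ with coordinate $J$ set to zero. Given $\beta^\circ$, the index $J$ is uniform on the $p-s+1$ indices outside its support. Let $L_\circ$ and $L_\pm$ be the densities at $\beta^\circ$ and $\beta^\circ\pm\frac t2e_J$. The quantity $b=b_J$ depends only on $(z,\beta^\circ,J)$, and

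$$\mathrm{Adv}=\frac s2\,\mathbb E\int b\,(L_+-L_-)\,d\nu.\tag{8}$$

**Step 2: interactive protocols.** Lemma 2(c) gives $\sum_{j\in S}(D_jF_z)^2\le Ct^2$ pointwise. By Jensen's inequality, the same bound holds for $\sum_{j\in S}b_j^2$. Hence

$$\mathbb E\int b^2(L_++L_-)\,d\nu\le Ct^2/s.\tag{9}$$

Put $\iota=n\varepsilon^2t^2/p$. We have

$$\mathbb EH^2(L_+,L_-)\le C\iota.\tag{10}$$

To see this for $s\le p/2$, apply Lemma 1 to $\mathrm{KL}(L_\circ\|L_\pm)$, average over $J$ given $\beta^\circ$ by Lemma 2(c), and use the triangle inequality. For $s>p/2$, apply the same lemmas to $L_\beta$ and the density with $\omega_J$ flipped, averaging over $J$ given $\beta$.

Now write $L_+-L_-=(\sqrt{L_+}+\sqrt{L_-})(\sqrt{L_+}-\sqrt{L_-})$ in (8). The Cauchy–Schwarz inequality with (9) and (10) gives

$$\mathrm{Adv}\le Ct\sqrt{s\iota}\le C\sqrt{n/n_*}.$$

**Step 3: non-interactive protocols.** Let $\kappa>e^4$, so that $s\le p/2$. The last sentence of Lemma 1, with Lemma 2(c), now also bounds the opposite divergence: $\mathbb E\,\mathrm{KL}(L_\pm\|L_\circ)\le C\iota$.

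For fixed $z$ and $\beta^\circ$, the quantity $b$ is an average of

$$\tfrac12\big[F_z(\tilde\beta+\tfrac t2e_J)-F_z(\tilde\beta-\tfrac t2e_J)\big]$$

over sign changes $\tilde\beta$ of $\beta^\circ$, whose law does not depend on $J$. Averaging over $J$ by Lemma 2(c) gives

$$\mathbb E\int b^2L_\circ\,d\nu\le Ct^2/p.\tag{11}$$

Split (8) according to the event $\mathcal E=\{\max(L_+,L_-)\le\sqrt\kappa\,L_\circ\}$. On $\mathcal E$, (11) improves (9) by a factor $\kappa^{-1/2}$. So this part contributes at most $Ct\sqrt{s\iota}\,\kappa^{-1/4}$.

For the complement, note that $x\log x-x+1$ is nonnegative, and is at least $\frac x4\log\kappa$ when $x\ge\sqrt\kappa$. Hence

$$\mathbb E\int_{\mathcal E^c}(\sqrt{L_+}-\sqrt{L_-})^2d\nu\le\sum_\pm\mathbb E\int L_\pm\mathbf 1\{L_\pm>\sqrt\kappa L_\circ\}\,d\nu\le\frac{C\iota}{\log\kappa}.$$

With (9), this part contributes at most $Ct\sqrt{s\iota/\log\kappa}$. Altogether $\mathrm{Adv}\le C\sqrt{n/(n_*\log2K)}$. Since also $\mathrm{Adv}\le2$, this implies (2). ∎

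### A.4 Proof of Theorem 6

Fix $\theta\in\Theta$ and a set $S$ of exactly $s$ useful features. As before, feature $j$ has weight $\min(1,v_j^2/d^2)$. Call a group *good* if it contains between $s/(2k)$ and $2s/k$ elements of $S$ and has total weight at most $4Ks/k$.

If $t^2<1/a$, then $\rho^2\ge at^2$. In that case, taking $C_\eta$ large in the assumption $st^2\ge C_\eta$ ensures

$$k\le\zeta s/16.\tag{12}$$

In both cases of step 1 we thus have $k\le s$ and $q<1$.

**Lemma 3.** *A random probe in a good group has edge at least $\gamma_0$ with probability at least $c_\eta/K$. If $t^2\ge1/a$, it has edge at least $1-3\zeta$ with probability at least $c_\eta/K$.*

*Proof.* Set $w_j=0$ for $j\notin A$, and let $V=\sum_jw_j^2\sigma_j^2$. The Gaussian characteristic function gives

$$\gamma(h)=-e^{-V/2}\sin\Big(\varphi+\frac{\langle w,\mu_1+\mu_2\rangle}2\Big)\sin\frac{\langle w,\alpha\rangle}2.\tag{13}$$

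The set $A$ contains exactly one element $j$ of $S$ with probability at least

$$\frac{sq}{2k}\Big(1-\frac{2sq}k\Big)\ge\frac a{64K}.$$

Independently, the weight of $A\setminus S$ has mean at most $a/4$, so it is at most $a$ with probability at least $3/4$. Condition on a set $A$ with both properties. Since $a<1$, no weight in $A\setminus S$ is truncated at $1$. Thus, for all frequencies,

$$V\le4\pi^2\big(a+\min(1,t^{-2})\big).$$

Given the frequencies other than $w_j$, the variable $\langle w,\alpha\rangle/2$ is uniform on an interval of length $\ell\ge\pi\rho$. The set $\{|\sin|<\rho/10\}$ consists of intervals of length at most $\pi\rho/10$, repeated with period $\pi$. Its probability is therefore at most $(\ell/\pi+2)\pi\rho/(10\ell)\le0.3$.

Given $w$, the argument of the first sine in (13) is uniform modulo $2\pi$. With probability $1/3$, this sine has modulus at least $1/2$ and the sign that makes $\gamma(h)$ positive. On these events $\gamma(h)\ge e^{-3\pi^2}\rho/20=\gamma_0$.

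If $t^2\ge1/a$, then $V/2\le4\pi^2a=\zeta$ and $\ell\ge\pi$. Whole periods of $|\sin|$ cover at least half of the interval. So with probability at least $c_\eta$, both sines have modulus at least $1-\zeta$ and opposite signs. Then $\gamma(h)\ge(1-\zeta)^3\ge1-3\zeta$. ∎

Choose $C'_\eta$ so that the $M$ probes of a good group include one as in Lemma 3 with probability at least $1-\zeta$.

**Number of users.** We use the following guarantee for median elimination [22]. Given $M$ distributions on $[0,1]$, it draws $O(M\Delta'^{-2}\log(1/\zeta))$ samples adaptively. With probability at least $1-\zeta$, it returns a distribution whose mean is within $\Delta'$ of the largest.

A fresh user's answer for a probe has mean $\gamma(h)\tanh(\varepsilon/2)$, and $\tanh(\varepsilon/2)\ge\varepsilon/3$. So step 4 needs at most $C_\eta kM/(\varepsilon\Delta)^2$ users. This is at most $C_\eta n_*$, because $k\le C_\eta/\rho^2$ and $\Delta\ge c_\eta\rho$.

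Without interaction, assign $C(\varepsilon\Delta)^{-2}\log(2M/\zeta)$ users to every probe and choose the largest empirical mean. Hoeffding's inequality and a union bound give the same guarantee with at most $C_\eta n_*\log2K$ users.

Step 5 needs $C_\eta/(\varepsilon\rho)^2$ users per probe. It can therefore be run in advance for all $kM$ probes with $C_\eta n_*$ further users.

**Error when $t^2\ge1/a$.** The single group is good. Except with probability $2\zeta$, the selected probe has edge at least $1-4\zeta$. In that case

$$\Pr\big(yh_1(x)\le0\big)\le\mathbb E\big[1-yh_1(x)\big]\le4\zeta.$$

The total error is at most $6\zeta\le\eta$.

**Error when $t^2<1/a$.** At most $k/4$ groups have weight above $4Ks/k$, since the total weight is at most $Ks$. By Chebyshev's inequality and (12), a given group violates the condition on its number of elements of $S$ with probability at most $4k/s\le\zeta/4$. By Markov's inequality, at least $k/2$ groups are therefore good, except with probability $\zeta$.

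A good group fails to produce $\gamma_b\ge\gamma_0/2$ with probability at most $2\zeta$. So more than $k/4$ good groups fail with probability at most $8\zeta$. Hence, except with probability $9\zeta$,

$$\sum_b|\gamma_b|\ge k\gamma_0/8.$$

The sum $E=\sum_b\big(2|\hat\gamma_b-\gamma_b|+|\hat c_b-c_b|\big)$ has mean at most $\zeta k\gamma_0/16$. So $E\le k\gamma_0/16$, except with probability $\zeta$.

Fix a transcript with both properties. For a fresh record, $\mathbb E[h_b(x)\mid y]=c_b+y\gamma_b$. Also $\operatorname{sign}(\hat\gamma_b)\gamma_b\ge|\gamma_b|-2|\hat\gamma_b-\gamma_b|$. Therefore

$$\mathbb E[yG(x)\mid y]\ge\sum_b|\gamma_b|-E\ge k\gamma_0/16.$$

The groups are disjoint and $\Sigma$ is diagonal, so the $h_b(x)$ are independent given $y$, and $\operatorname{Var}(G(x)\mid y)\le k$. Chebyshev's inequality gives

$$\Pr\big(yG(x)\le0\big)\le\frac{256}{k\gamma_0^2}\le\zeta.$$

The total error is at most $11\zeta\le\eta$. ∎
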